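\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\IH}{\mathrm{I}^{\eps}_{\mathrm{H}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\subhead}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{An operator matching approach to optimal one-shot bounds for entanglement assisted compound quantum channels}
\author{Claude}
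\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-shot entanglement assisted communication over a channel that is known only to lie in a given, possibly infinite, family of finite dimensional quantum channels. We show that the hypothesis testing converse at error $\eps$ is achievable at error $\eps+\eta$ with a loss of at most $\log r+\log\frac{1-\eps-\eta}{\eta}$ bits, where $r$ is the dimension of the linear span of the family. In the worst case over families of $s\geq 2$ channels, this loss is optimal to within three bits. It is optimal to within $\log\frac{s}{s-1}+o(1)$ bits when $\eps\in(0,1)$ is fixed and $\eta\to0$. For a finite family and an informed sender, we achieve the same loss with $r$ replaced by $s$. This is optimal in the worst case up to an absolute constant when $s\geq2$ and $\eta\leq(1-\eps)/64$. The main tool is an operator version of the Poisson matching lemma, which we prove using free probability. Our codes use a finite amount of entanglement, on which we give no bound.
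\end{abstract}

\section{Introduction}

A code for a compound channel has to work for every member of a family of channels, since the parties do not know which member will act \cite{BBT}. When the channels are quantum and entanglement is free, the capacity in the asymptotic and i.i.d.\ setting was found in \cite{BGW,BJK}; see \cite{WMT} for a recent universal protocol. For a single use of the channel, one would like to know how many bits are lost because the channel is unknown.

\head{Earlier one-shot bounds:} Anshu, Jain and Warsi \cite{AJW} studied this question through the quantity
\begin{equation}\label{eq:J}
J^\eps(\fN):=\sup_{\psi_{AA'}}\ \inf_{\cN\in\fN}\ \IH(B:A')_{\cN(\psi_{AA'})},
\end{equation}
where $\fN$ is the family and $\IH$ is the hypothesis testing mutual information. By the converse of Matthews and Wehner \cite{MW}, a code with error $\eps$ carries at most $J^\eps(\fN)$ bits. The main theorem of \cite{AJW} states that, for $s$ channels, one can send
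\[
J^\eps(\fN)-(2\log 2s)\log\frac{6\log 2s}{\eta}-\log\frac{4s}{\eps}
\]
bits with error $\eps+3\eta$. Its proof merges the $s$ optimal tests into one test, their \emph{union}, and then uses this test for position-based decoding \cite{AJWpos}.

Both steps have since been improved. Sen \cite{Sen} constructed a union whose cost is linear in $s$, which brings the loss down to $\log s+O(\log\frac1\eta)$. Cheng \cite{Cheng} showed that, for a known channel, an additional error $\eta$ in the decoding step costs only $\log\frac1\eta$ bits. His bound extends to a family by the minimax argument of Cao, Yao and Berta \cite{CYB}. For fixed $\eps>0$, the smallest loss that we know how to obtain along these lines is
\begin{equation}\label{eq:old}
\log s+2\log\tfrac1\eta+O(1)
\end{equation}
(see the remark after Theorem \ref{thm:ach}). Here $\log\frac1\eta$ is paid once for the union and once more for the decoding.

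\head{Our results:} We show that it need be paid only once, and that the resulting loss is essentially the true one.

\subhead{An operator matching lemma:} The Poisson matching lemma of Li and Anantharam \cite{LA} and the likelihood decoder of Yassaee, Aref and Gohari \cite{YAG} give classical guarantees of the following kind. If the sent message has score $S$ and the competing scores have total mean at most one, then decoding succeeds with probability at least $S/(S+1)$. Lemma \ref{lem:match} gives the same guarantee, with the same constant, for operator valued scores.

\medskip\noindent{\bf Lemma} (Informal){\bf.} \emph{Let $S$ be a positive operator on the channel output $B$ and a reference $A'$. Suppose that its average over $\psi_{A'}$ is at most $\id_B/(M-1)$. Then one entanglement assisted code with $M$ messages succeeds on every channel $\cN$ with probability at least $\Tr[S(S+\id)^{-1}\cN(\psi_{AA'})]$, up to an arbitrarily small error.}
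\medskip

The operator $S$ need not be a test, and the function $x/(x+1)$ is operator monotone. So we may simply add up the tests of the individual channels, and no union has to be formed.

The code is not position-based. It encodes by Haar random unitaries, as in the random unitary codes of \cite{HDW} but on a much larger space, so that the scores of different messages become freely independent. The decoder modifies the integral measurement of Beigi and Tomamichel \cite{BT} (see also \cite{CL}). The new step is to replace the scalar integration variable of that measurement by a path of operators on $B$. We choose this path so that the subordination function of Voiculescu and Biane \cite{Voi00,Biane} is a scalar, and we show that the result is still a measurement. General input states are handled by the flattening method of Anshu and Jain \cite{AJ}, which rests on embezzlement \cite{vDH}. Multiplicative bounds on the success probability for a known channel were studied by Oufkir and Berta \cite{OB}. Their ratio is $1-1/e$ for measurement channels and depends on the dimension in general.

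\subhead{One-shot bounds for the compound channel:} Let $r$ be the dimension of the linear span of $\fN$. It is at most $s$ for $s$ channels, and it is finite for infinite families as well. For $\eps\geq0$ and $0<\eta<1-\eps$, Theorem \ref{thm:ach} gives a code with error $\eps+\eta$ that carries at least
\[
J^\eps(\fN)-\log r-\log\frac{1-\eps-\eta}{\eta}
\]
bits. To see the gain over \eqref{eq:old}, put $\mu=Ms2^{-J^\eps(\fN)}$ for a code with $M$ messages. Then \eqref{eq:old} gives error $\eps+O(\sqrt\mu)$, whereas we obtain $\eps+\mu$.

Theorem \ref{thm:opt} shows that, for every $s\geq2$ and all such $\eps,\eta$, our loss is within three bits of the worst case loss over families of $s$ channels. For fixed $\eps\in(0,1)$ and $\eta\to0$, the difference is at most $\log\frac{s}{s-1}+o(1)$. In particular, the coefficients of $\log s$ and $\log\frac1\eta$ are both optimal.

\subhead{Informed sender:} Near optimal one-shot bounds for a sender who knows the channel were left open in \cite{AJW}. For a finite family, Theorem \ref{thm:inf} achieves the converse bound of the worst member with a loss of at most $\log s+\log\frac{1-\eps-\eta}{\eta}$. Theorem \ref{thm:infopt} shows that this is within $13$ bits of the worst case loss, for $s\geq2$ and $\eta\leq(1-\eps)/64$.

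\section{Preliminaries}

All registers are finite dimensional, $\log$ is to base $2$, and $[1:n]=\{1,\dots,n\}$. We write $X\preceq Y$ if $Y-X$ is positive semi-definite, and $\|X\|$ for the operator norm. A scalar in an operator expression stands for that multiple of the identity, and identity tensor factors are usually omitted. A \emph{test} is an operator $T$ with $0\preceq T\preceq \id$. We put
\[
f(x):=\frac{x}{1+x}\qquad(x\geq0).
\]
For a pure state $\psi_{AA'}$ with $A'\equiv A$ and an operator $X$ on $BA'$, let
\[
\sE_\psi(X):=\Tr_{A'}[(\id_B\otimes\psi_{A'})X].
\]
This map is unital and completely positive. For $X\succeq0$ we have $\|\sE_\psi(X)\|=\max_{\sigma_B}\Tr[X(\sigma_B\otimes\psi_{A'})]$, the maximum being over states.

\begin{definition}
For a state $\rho_{BA'}$ and $\eps\in[0,1)$, let
\[
\IH(B:A')_\rho:=\min_{\sigma_B}\ \max_{T:\ \Tr[T\rho]\geq1-\eps}\ -\log\Tr[T(\sigma_B\otimes\rho_{A'})],
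\]
where $\sigma_B$ ranges over states and $T$ over tests.
\end{definition}

Since $\rho_{BA'}\preceq|B|\,\id_B\otimes\rho_{A'}$, this is at most $\log\frac{|B|^2}{1-\eps}$. Thus $J^\eps(\fN)$ in \eqref{eq:J} is finite.

\begin{definition}
A compound channel is a nonempty set $\fN$ of channels from $A$ to $B$. Its \emph{rank} is the dimension of its real linear span. A \emph{code} with $M$ messages consists of a state shared by Alice and Bob, an encoding channel from Alice's share to $A$ for each $m\in[1:M]$, and a measurement on $B$ and Bob's share. It has error $\eps$ if every message is decoded correctly with probability at least $1-\eps$ on every member of $\fN$. We write $C^\eps(\fN)$ for the supremum of $\log M$ over codes with error $\eps$.
\end{definition}

\begin{fact}[{\cite[Lemma 1]{AJW}}]\label{fact:test}
Let $\rho_{BA'}$ have marginal $\psi_{A'}$. Then $2^{-\IH(B:A')_\rho}$ is the minimum of $\|\sE_\psi(T)\|$ over tests $T$ with $\Tr[T\rho]\geq1-\eps$.
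\end{fact}

\begin{fact}[Converse; \cite{MW}, {\cite[Theorem 2]{AJW}}]\label{fact:conv}
Suppose that a code with $M$ messages has error $\eps$ on $\cN$, and let $\psi_{AA'}$ purify its channel input averaged over the messages. Then $\log M\leq\IH(B:A')_{\cN(\psi)}$. Consequently $C^\eps(\fN)\leq J^\eps(\fN)$.
\end{fact}

\begin{fact}[See \cite{Bhatia}]\label{fact:op}
Let $\Lambda$ be a unital positive map and let $X$ be positive definite. Then $\Lambda(X^2)\succeq\Lambda(X)^2$ and $\Lambda(X^{-1})\succeq\Lambda(X)^{-1}$. The function $f$ is operator monotone and operator concave, and $f(V^\dagger SV)\succeq V^\dagger f(S)V$ for every isometry $V$ and $S\succeq0$.
\end{fact}

We shall use the following consequence. If $T$ is a test, $\mu>0$ and $S\succeq T/\mu$, then
\begin{equation}\label{eq:dom}
f(S)\succeq T(T+\mu)^{-1}\succeq\frac{T}{1+\mu}.
\end{equation}

\begin{fact}[Minimax theorem, \cite{Sion}]\label{fact:sion}
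Let $\mathcal X$ and $\mathcal Y$ be convex subsets of finite dimensional real vector spaces, with $\mathcal Y$ compact. Let $F(x,y)$ be continuous, concave in $x$ and convex in $y$. Then $\sup_x\min_yF(x,y)=\min_y\sup_xF(x,y)$.
\end{fact}

\begin{fact}[Asymptotic freeness; \cite{Voi91}, {\cite[Lectures 7 and 23]{NS}}]\label{fact:free}
Fix $d$ and $M$. There are a unital $C^*$-algebra $\mathcal A$, a tracial state $\tau$ on it, and unital $*$-embeddings $\iota_1,\dots,\iota_M$ of the $d\times d$ matrices into $\mathcal A$, with the following properties.
\begin{enumerate}
\item If $x_1,\dots,x_k$ are traceless and $m_l\neq m_{l+1}$ for all $l$, then $\tau(\iota_{m_1}(x_1)\cdots\iota_{m_k}(x_k))=0$.
\item Let $U_1,\dots,U_M$ be independent Haar random unitaries on $\mathbb C^d\otimes\mathbb C^n$. For all matrices $x_l$ and all indices $m_l$,
\[
\lim_{n\to\infty}\bE\,\frac1{dn}\Tr\prod_{l=1}^kU_{m_l}(x_l\otimes\id)U_{m_l}^\dagger=\tau\big(\iota_{m_1}(x_1)\cdots\iota_{m_k}(x_k)\big).
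\]
\end{enumerate}
\end{fact}

\section{An operator matching lemma}

We begin with the classical argument. Given scores $S_1,\dots,S_M$, output $m$ with probability $S_m/\sum_{m'}S_{m'}$. Suppose that, conditioned on the score $S_m$ of the sent message, the other scores have total mean at most one. Then Jensen's inequality bounds the conditional probability of success from below by $f(S_m)$. We prove the quantum statement first for a maximally entangled input.

\begin{lemma}\label{lem:flat}
Let $\Phi_{AA'}$ be maximally entangled and $M\geq2$. Let $S\succeq0$ be an operator on $BA'$ with $(M-1)\sE_\Phi(S)\preceq\id_B$. For every $\delta>0$ there is a code with $M$ messages such that, on every channel $\cN_{A\to B}$, every message is decoded correctly with probability at least $\Tr[f(S)\cN(\Phi)]-\delta$.
\end{lemma}

\begin{proof}
Write $d=|A|$ and $\sE=\sE_\Phi=\frac1d\Tr_{A'}$. For $t>0$, define the following operators on $B$:
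\begin{equation}\label{eq:z}
g(t):=\sE\big((S+1+t)^{-1}\big),\qquad z(t):=M(1+t)-(M-1)g(t)^{-1}.
\end{equation}
We rely on two claims, whose proofs are postponed until after the error analysis. The first is the following.

\begin{claim}\label{cl:z}
For all $t>0$, we have $t\preceq z(t)\preceq1+t$ and $z'(t)\preceq1$.
\end{claim}

Since $\int_0^\infty x(x+1+t)^{-2}\,dt=f(x)$ for $x\geq0$, we can fix $0<t_0<t_1<\infty$ such that
\begin{equation}\label{eq:cut}
\int_{t_0}^{t_1}S(S+1+t)^{-2}\,dt\succeq f(S)-\frac\delta2.
\end{equation}
Let $K,K'$ be registers of a large dimension $n$. Alice holds $AK$, Bob holds $A'K'$, and they share $\Phi_{AA'}\otimes\Phi_{KK'}$. For now they also share independent Haar random unitaries $U_1,\dots,U_M$ on $A'K'$. For an operator $X$ on $BA'$, write $X_m:=U_m(X\otimes\id_{K'})U_m^\dagger$.

\head{Encoding:} To send $m$, Alice applies the transpose of $U_m$ to $AK$ and sends $A$. This has the same effect as applying $U_m$ to $A'K'$. Bob therefore holds
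\[
U_m\big(\cN(\Phi)\otimes\id_{K'}/n\big)U_m^\dagger.
\]

\head{Decoding:} Put
\[
\Sigma:=\sum_{m}S_m,\qquad R(t):=(\Sigma+z(t))^{-1},\qquad D_m:=\int_{t_0}^{t_1}R(t)S_mR(t)\,dt.
\]
Claim \ref{cl:z} gives $0\preceq tR(t)\preceq\id$ and $z(t)-tz'(t)\succeq0$. Hence
\[
\frac{d}{dt}\big(tR(t)\big)=R(t)\big(\Sigma+z(t)-tz'(t)\big)R(t)\succeq R(t)\Sigma R(t).
\]
Integrating, we obtain $\sum_mD_m\preceq t_1R(t_1)-t_0R(t_0)\preceq\id$. Bob measures $\{D_m\}$ and declares failure on the remaining outcome.

\head{Probability of error:} For a random operator $Y$ on $BA'K'$, let
\[
\cF_m(Y):=\bE\,\tfrac1n\Tr_{K'}[U_m^\dagger YU_m].
\]
Message $m$ is decoded correctly with probability $\Tr[\cF_m(D_m)\cN(\Phi)]$. The map $\cF_m$ is positive and unital. It satisfies $\cF_m(X_mY)=X\cF_m(Y)$ and $\cF_m(YX_m)=\cF_m(Y)X$ for every non-random $X$ on $BA'$.

\begin{claim}\label{cl:sub}
For every $t>0$ and every $m$, we have $\lim_{n\to\infty}\cF_m(R(t))=(S+1+t)^{-1}$.
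\end{claim}

Let $X=\cF_m(R(t))$. Applying $\cF_m$ to $(R(t)-X_m)S_m(R(t)-X_m)\succeq0$ gives $\cF_m(R(t)S_mR(t))\succeq XSX$. Therefore
\[
\cF_m(D_m)\ \succeq\ \int_{t_0}^{t_1}\cF_m(R(t))\,S\,\cF_m(R(t))\,dt\ \xrightarrow{\ n\to\infty\ }\ \int_{t_0}^{t_1}S(S+1+t)^{-2}\,dt.
\]
The convergence is in norm. It follows from Claim \ref{cl:sub} and bounded convergence, since $\|R(t)\|\leq1/t_0$ on the interval. By \eqref{eq:cut}, for large $n$ we have
\begin{equation}\label{eq:opineq}
\cF_m(D_m)\succeq f(S)-\delta\qquad\text{for all }m.
\end{equation}
This inequality does not involve $\cN$, so it gives the required bound for all channels at once.

It remains to remove the shared unitaries. The tuple $\big(\frac1n\Tr_{K'}[U_m^\dagger D_mU_m]\big)_{m}$ is a continuous function of $(U_1,\dots,U_M)$, with values in a finite dimensional space. By Carath\'eodory's theorem, its mean is a finite convex combination of its values. So \eqref{eq:opineq} also holds for a finitely supported choice of unitaries. The parties can sample this choice by measuring one more finite dimensional entangled state.

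\head{Proof of Claim \ref{cl:z}:} Since $(S+1+t)^{-1}\preceq(1+t)^{-1}$, we have $g(t)^{-1}\succeq1+t$. By Fact \ref{fact:op}, $g(t)^{-1}\preceq\sE(S)+1+t$. Substituting these in \eqref{eq:z} and using $(M-1)\sE(S)\preceq\id$ gives $t\preceq z(t)\preceq1+t$. Next,
\[
z'(t)=M-(M-1)\,g(t)^{-1}\,\sE\big((S+1+t)^{-2}\big)\,g(t)^{-1}.
\]
Fact \ref{fact:op} gives $\sE((S+1+t)^{-2})\succeq g(t)^2$, so $z'(t)\preceq M-(M-1)=1$.

\head{Proof of Claim \ref{cl:sub}:} The limit is an instance of operator valued subordination \cite{Voi00,Biane}. We verify it directly, by a standard expansion in alternating words (compare \cite{Haa}).

Take $\mathcal A,\tau,\iota_m$ from Fact \ref{fact:free}, and work in the algebra of $|B|\times|B|$ matrices over $\mathcal A$. Let $\hat\sE$ apply $\tau$ to each entry, and for $X$ on $BA'$ let $\hat X_m:=(\mathrm{id}_B\otimes\iota_m)(X)$. Applying Fact \ref{fact:free}(1) entry by entry shows that
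\begin{equation}\label{eq:free}
\hat\sE\big(\hat Y^{(1)}_{m_1}\cdots\hat Y^{(k)}_{m_k}\big)=0
\end{equation}
whenever neighbouring indices differ and $\sE(Y^{(l)})=0$ for all $l$. If $k\geq2$, the condition $\sE(Y^{(1)})=0$ can be dropped. Indeed, write $Y^{(1)}=\sE(Y^{(1)})+(Y^{(1)}-\sE(Y^{(1)}))$ and pull the first summand out of $\hat\sE$.

Put $\hat R(t):=(\sum_j\hat S_j+z(t))^{-1}$. We show that, for every $X$ on $BA'$ and every $t>0$,
\begin{equation}\label{eq:sub}
\hat\sE\big(\hat X_m\hat R(t)\big)=\sE\big(X(S+1+t)^{-1}\big).
\end{equation}
By Claim \ref{cl:z}, both sides are real analytic on $t>0$. So it is enough to treat large $t$. Write $g=g(t)$ and
\[
u_j:=g^{-1}(\hat S_j+1+t)^{-1}-1.
\]
Then $\hat\sE(u_j)=0$, and $\|u_j\|\to0$ as $t\to\infty$. Take $t$ so large that $\|u_j\|<1/M$. From $\hat S_j+1+t=(1+u_j)^{-1}g^{-1}$ and \eqref{eq:z}, we get
\begin{equation}\label{eq:fac}
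\sum_j\hat S_j+z(t)=\sum_j(\hat S_j+1+t)-(M-1)g^{-1}=\Big(1-\sum_j(1+u_j)^{-1}u_j\Big)g^{-1}.
\end{equation}
Let $W$ be the sum of all words $u_{j_1}\cdots u_{j_k}$ in which neighbouring indices differ, including the empty word $1$. This series converges absolutely. Let $W_j$ be the sum of those words that begin with $u_j$. Then $W_j=u_j(W-W_j)$, so $W_j=(1+u_j)^{-1}u_jW$. Since $W-\sum_jW_j=1$, Equation \eqref{eq:fac} yields $\hat R(t)=gW$.

Now expand $\hat\sE(\hat X_m\,gW)$ word by word. If a word begins with $u_m$, absorb that letter into the factor $\hat X_mg$. By \eqref{eq:free} and the observation following it, only the words $1$ and $u_m$ contribute. Their sum is
\[
\hat\sE\big(\hat X_m\,g(1+u_m)\big)=\hat\sE\big(\hat X_m(\hat S_m+1+t)^{-1}\big),
\]
which proves \eqref{eq:sub}.

Finally, fix $t>0$. The spectra of $\Sigma+z(t)$, for every $n$, and of $\sum_j\hat S_j+z(t)$ lie in $[t,\,M\|S\|+1+t]$. On this interval, $1/x$ is a uniform limit of polynomials. Hence Fact \ref{fact:free}(2) and \eqref{eq:sub} give
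\[
\tfrac1d\Tr[X\cF_m(R(t))]=\bE\,\tfrac1{dn}\Tr[X_mR(t)]\ \longrightarrow\ \Tr_B\,\hat\sE\big(\hat X_m\hat R(t)\big)=\tfrac1d\Tr[X(S+1+t)^{-1}].
\]
As $X$ is arbitrary, the claim follows.
\end{proof}

We now extend Lemma \ref{lem:flat} to an arbitrary input state, by flattening \cite{AJ,vDH}. The embezzling register is treated as part of the channel output. This is possible because the condition on $S$ is preserved exactly.

\begin{lemma}[Operator matching lemma]\label{lem:match}
Let $\psi_{AA'}$ be a pure state and $M\geq2$. Let $S\succeq0$ be an operator on $BA'$ with $(M-1)\sE_\psi(S)\preceq\id_B$. For every $\delta>0$ there is a code with $M$ messages such that, on every channel $\cN_{A\to B}$, every message is decoded correctly with probability at least
\[
\Tr[f(S)\,\cN(\psi)]-\delta.
\]
\end{lemma}

\begin{proof}
Write $\ket\psi=\sum_{x=1}^{|A|}\sqrt{p_x}\ket x_A\ket x_{A'}$. We may assume that $p_x=n_x/d$ for positive integers $n_x$ with sum $d$. Indeed, approximate $\psi$ by a state $\psi'$ of this form, and divide $S$ by $\max\{1,(M-1)\|\sE_{\psi'}(S)\|\}$. As $\psi'\to\psi$, the resulting change in $\Tr[f(S)\cN(\psi)]$ tends to zero uniformly in $\cN$.

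Let $F$ be a register of dimension $d$, with basis $\ket{x,a}$ for $0\leq a<n_x$. Let $G$ and $H$ have bases indexed by $[1:\ell]$ and $[1:d\ell]$, and regard $G$ as a subspace of $H$. Bob's copies of these registers are $F',G',H'$. Put $h_\ell:=\sum_{l\leq\ell}1/l$ and
\[
\ket\xi_{GG'}:=\sum_{l=1}^\ell\frac{\ket l\ket l}{\sqrt{l\,h_\ell}},\qquad V\ket{x,a}_F\ket l_G:=\ket x_A\ket{n_xl-a}_H.
\]
For fixed $x$, the map $(a,l)\mapsto n_xl-a$ is a bijection onto $[1:n_x\ell]$. Thus $V$ is an isometry. Let $V':F'G'\to A'H'$ be given by the same formula. Then
\[
\ket\Psi:=(V\otimes V')\ket\Phi_{FF'}\ket\xi_{GG'}=\sum_x\sum_{j=1}^{n_x\ell}\sqrt{\frac{p_x}{h_\ell\,n_x\lceil j/n_x\rceil}}\ \ket{x,j}_{AH}\ket{x,j}_{A'H'}.
\]
Since $n_x\lceil j/n_x\rceil\leq j+d$, the overlap of $\ket\Psi$ with $\ket\psi\ket\xi$ is at least
\[
\frac1{h_\ell}\sum_{j=1}^\ell\frac1{j+d}\geq1-\frac{h_d}{h_\ell}.
\]
Choose $\ell$ so large that $\|\Psi_{AA'}-\psi_{AA'}\|_1\leq\delta/2$.

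Define $\tilde S:=V'^\dagger(S\otimes\id_{H'})V'$, an operator on $BG'F'$. For fixed $(x,a)$, distinct values of $l$ give distinct values of $n_xl-a$. Therefore
\[
\frac1d\Tr_{F'}\tilde S=\frac1d\sum_{x,a}\bra xS\ket x\otimes\id_{G'}=\sE_\psi(S)\otimes\id_{G'}\preceq\frac{\id_{BG'}}{M-1}.
\]
So Lemma \ref{lem:flat} applies to $\tilde S$, with input $F$, output $BG'$ and slack $\delta/2$.

Given $\cN$, let $\tilde\cN_{F\to BG'}$ be the following channel: append $\xi_{GG'}$, apply $V$, discard $H$, and apply $\cN$ to $A$. The parties can implement $\tilde\cN$ with one use of $\cN$ and the shared state $\xi$, without knowing $\cN$. They run the code of Lemma \ref{lem:flat} over $\tilde\cN$. By Fact \ref{fact:op}, $f(\tilde S)\succeq V'^\dagger(f(S)\otimes\id_{H'})V'$. Hence every message is decoded correctly with probability at least
\[
\Tr[f(\tilde S)\tilde\cN(\Phi)]-\frac\delta2\ \geq\ \Tr[f(S)\cN(\Psi_{AA'})]-\frac\delta2\ \geq\ \Tr[f(S)\cN(\psi)]-\delta.\qedhere
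\]
\end{proof}

\section{Communication over a compound quantum channel}

\subsection*{Achievability result}

\begin{theorem}\label{thm:ach}
Let $\fN$ be a compound channel of rank $r$, and let $\eps\in[0,1)$. For every integer $M\geq2$ and every $\delta>0$, there is a code with $M$ messages that decodes every message, on every member of $\fN$, with probability at least
\begin{equation}\label{eq:succ}
\frac{1-\eps}{1+(M-1)\,r\,2^{-J^\eps(\fN)}}-\delta.
\end{equation}
Consequently, for $0<\eta<1-\eps$,
\begin{equation}\label{eq:rate}
C^{\eps+\eta}(\fN)\ \geq\ J^\eps(\fN)-\log r-\log\frac{1-\eps-\eta}{\eta}.
\end{equation}
\end{theorem}

\noindent\emph{Outline of the protocol:} For $s$ channels, we apply Lemma \ref{lem:match} to a multiple of the sum of the $s$ optimal tests. For a general family, the minimax theorem reduces the choice of $S$ to the case of one mixture of channels, and a mixture needs only $r$ members.

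\begin{proof}[Proof of Theorem \ref{thm:ach}]
Fix a pure state $\psi_{AA'}$, and put
\[
\beta:=\sup_{\cN\in\fN}2^{-\IH(B:A')_{\cN(\psi)}},\qquad\mu:=(M-1)r\beta.
\]
Let $\mathcal X$ be the convex set of all $S\succeq0$ with $(M-1)\sE_\psi(S)\preceq\id_B$. Let $\mathcal Y$ be the closed convex hull of the states $\cN(\psi)$, $\cN\in\fN$.

These states lie in a real vector space of dimension at most $r$ and have unit trace. So they lie in an affine space of dimension at most $r-1$. By Carath\'eodory's theorem, any $\rho$ in their convex hull can be written as $\rho=\sum_{i=1}^rq_i\cN^{(i)}(\psi)$, with $\cN^{(i)}\in\fN$ and $q$ a probability distribution. Fact \ref{fact:test} provides tests $T_i$ with
\[
\Tr[T_i\,\cN^{(i)}(\psi)]\geq1-\eps,\qquad\sE_\psi(T_i)\preceq\beta\,\id_B.
\]
Then $S:=\frac1\mu\sum_{i=1}^rT_i$ belongs to $\mathcal X$. By \eqref{eq:dom}, $f(S)\succeq T_i/(1+\mu)$ for each $i$. Hence
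\begin{equation}\label{eq:mix}
\sup_{S\in\mathcal X}\Tr[f(S)\rho]\geq\frac{1-\eps}{1+\mu}.
\end{equation}
The left side is Lipschitz in $\rho$, since $\|f(S)\|\leq1$. So \eqref{eq:mix} holds for all $\rho\in\mathcal Y$.

The function $\Tr[f(S)\rho]$ is concave in $S$ and linear in $\rho$. By Fact \ref{fact:sion}, there is a single $S\in\mathcal X$ with
\[
\Tr[f(S)\rho]\geq\frac{1-\eps}{1+\mu}-\frac\delta3\qquad\text{for all }\rho\in\mathcal Y.
\]
Apply Lemma \ref{lem:match} to this $S$, with slack $\delta/3$. Choosing $\psi$ so that $\beta$ is close enough to $2^{-J^\eps(\fN)}$ proves \eqref{eq:succ}.

For \eqref{eq:rate}, let
\[
x:=\frac{\eta\,2^{J^\eps(\fN)}}{r(1-\eps-\eta)}.
\]
If $x\leq1$, a code with one message suffices. Otherwise take $M=\lceil x\rceil$. Then $M-1<x$, so the fraction in \eqref{eq:succ} is strictly larger than $1-\eps-\eta$. A small enough $\delta$ gives a code with error $\eps+\eta$ and $\log M\geq\log x$.
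\end{proof}

\noindent{\bf Remark:} For comparison, here is how \eqref{eq:old} arises for $s$ channels. By \eqref{eq:dom}, the test $f(\frac2\eta\sum_iT_i)$ is a union with Type 1 error at most $\eps+\eta/2$ and Type 2 error at most $2s\beta/\eta$. Cheng's bound \cite{Cheng} then gives error at most $\eps+\eta/2+2Ms\beta/\eta$ on each mixture of the channels, and minimax \cite{CYB} gives one code for all of them. This permits $M$ of order $\eta^2/(s\beta)$. Theorem \ref{thm:ach} permits $M$ of order $\eta/(s\beta)$.

\subsection*{Converse bound}

Fact \ref{fact:conv} bounds $C^\eps$ by $J^\eps$. We now show that the distance from this bound in Theorem \ref{thm:ach} is essentially necessary. Define the worst case loss
\[
\Delta_s(\eps,\eta):=\sup_{\fN}\big(J^\eps(\fN)-C^{\eps+\eta}(\fN)\big),
\]
where $\fN$ ranges over compound channels with at most $s$ members, in all dimensions.

\begin{theorem}\label{thm:opt}
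Let $s\geq2$, $\eps\in[0,1)$ and $0<\eta<1-\eps$. Then
\[
\log\frac{(s-1)(1-\eps-\eta)}{\eta}-2\ \leq\ \Delta_s(\eps,\eta)\ \leq\ \log\frac{s(1-\eps-\eta)}{\eta}.
\]
For fixed $\eps\in(0,1)$ and $\eta\to0$, the term $-2$ can be replaced by $-o(1)$, uniformly in $s$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:rate}. For the lower bound, we use channels that erase most of their input \emph{coherently}. A test designed for one channel can exploit this coherence, but averaging over the family destroys it.

\head{The channels:} Let $k=s-1$ and let $q$ be a large integer. The input space is $\mathbb C^k\otimes\mathbb C^q$. The output space is $\mathbb C^k\otimes\big((\mathbb C^q\otimes\mathbb C^q)\oplus\mathbb C\ket\perp\big)$. Let $\omega$ be a primitive $s$-th root of unity and $Z=\mathrm{diag}(\omega,\omega^2,\dots,\omega^{k})$. For $e\in[1:q]$, define
\[
X_e:=q^{-1/2}\sum_{x=1}^q\ket{x,e}\bra x,\qquad Y_e:=\ket\perp\bra e,\qquad L^{(i)}_e(\varphi):=\cos\varphi\ \id\otimes X_e+\sin\varphi\ Z^i\otimes Y_e.
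\]
We have $\sum_eX_e^\dagger X_e=\sum_eY_e^\dagger Y_e=\id$ and $X_e^\dagger Y_{e'}=0$. So $\{L^{(i)}_e(\varphi)\}_e$ are the Kraus operators of a channel.

Fix $\gamma\in(\eps+\eta,1]$. Choose angles $0<b\leq a\leq\pi/2$ with $\sin^2a=\gamma$ and $\sin^2(a-b)=\eps$. For $i\in[1:s]$, let $\cN^{(i)}$ have Kraus operators $L_e^{(i)}(a)$, and let $\fN$ consist of these channels.

\head{Lower bound on $J^\eps$:} Let $\Phi_{AA'}$ be maximally entangled. Fix $i$, and put $\ket{v_e(\varphi)}:=\sqrt q\,L_e^{(i)}(\varphi)\ket\Phi$. Since $\Tr[X_e^\dagger X_{e'}]=\Tr[Y_e^\dagger Y_{e'}]=\delta_{ee'}$, we have
\[
\langle v_e(\varphi)|v_{e'}(\varphi')\rangle=\delta_{ee'}\cos(\varphi-\varphi').
\]
Thus $T:=\sum_e\ket{v_e(b)}\bra{v_e(b)}$ is a projector. As $\cN^{(i)}(\Phi)=\frac1q\sum_e\ket{v_e(a)}\bra{v_e(a)}$, it satisfies $\Tr[T\cN^{(i)}(\Phi)]=\cos^2(a-b)=1-\eps$. Moreover,
\[
\sE_\Phi(T)=\frac1{k^2q}\sum_eL^{(i)}_e(b)L_e^{(i)}(b)^\dagger.
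\]
We have $\|\sum_eX_eX_e^\dagger\|=1/q$ and $\|\sum_eY_eY_e^\dagger\|=q$. The triangle inequality for the row $(L^{(i)}_e(b))_e$ gives $\|\sE_\Phi(T)\|\leq(\sin b+1/q)^2/k^2$. By Fact \ref{fact:test},
\begin{equation}\label{eq:Jlow}
2^{J^\eps(\fN)}\geq\frac{k^2}{(\sin b+1/q)^2}.
\end{equation}

\head{Upper bound on $C^{\eps+\eta}$:} A code with error $\eps+\eta$ on $\fN$ also has error $\eps+\eta$ on $\frac1s\sum_i\cN^{(i)}$. Since $\sum_iZ^i=0$, the cross terms vanish in this average. Conjugation by a uniformly random power of $Z$ measures $\mathbb C^k$ in the standard basis. So the average channel is a mixture of two channels, and the one with weight $\gamma$ transmits only a classical symbol $j\in[1:k]$.

Over that channel, let $\theta_{m,j}$ be the subnormalized state of Bob's share when $m$ is sent and $j$ is received. Then $\sum_j\theta_{m,j}=\theta$, where $\theta$ is the reduced state of his share. If $\{D^j_m\}_m$ is his measurement given $j$, the average probability of success is
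\[
\frac1M\sum_{m,j}\Tr[D^j_m\theta_{m,j}]\leq\frac1M\sum_{m,j}\Tr[D^j_m\theta]\leq\frac kM.
\]
It follows that $\eps+\eta\geq\gamma(1-k/M)$, that is,
\begin{equation}\label{eq:Cup}
M\leq\frac{k\gamma}{\gamma-\eps-\eta}.
\end{equation}

\head{Choice of $\gamma$:} Note that
\[
\sin b=\sqrt{\gamma(1-\eps)}-\sqrt{\eps(1-\gamma)}=\frac{\gamma-\eps}{\sqrt{\gamma(1-\eps)}+\sqrt{\eps(1-\gamma)}}.
\]
Combining \eqref{eq:Jlow} and \eqref{eq:Cup} and letting $q\to\infty$, we find
\[
2^{\Delta_s(\eps,\eta)}\geq(s-1)\,\frac{\gamma-\eps-\eta}{(\gamma-\eps)^2}\left(\sqrt{1-\eps}+\sqrt{\frac{\eps(1-\gamma)}\gamma}\right)^2.
\]
If $\eps+2\eta\leq1$, take $\gamma=\eps+2\eta$. The middle factor then equals $1/(4\eta)$. The last factor is at least $1-\eps$, and for fixed $\eps>0$ it tends to $4(1-\eps)$ as $\eta\to0$. This proves both assertions in this range.

If $\eps+2\eta>1$, take $\gamma=1$. The right side becomes $(s-1)(1-\eps-\eta)/(1-\eps)$, which is at least $(s-1)(1-\eps-\eta)/(2\eta)$.
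\end{proof}

\subsection*{Asymptotic and i.i.d.\ analysis}

Because Theorem \ref{thm:ach} depends only on the rank, it applies to many uses of an infinite family without any discretization.

\begin{corollary}
Let $\fN$ have rank $r$, and let $\fN_n:=\{\cN^{\otimes n}:\cN\in\fN\}$. For all $n\geq1$ and $0<\eta\leq\eps<1$,
\[
J^{\eps-\eta}(\fN_n)-\log\min\{|\fN|,(n+1)^{r-1}\}-\log\frac{1-\eps}\eta\ \leq\ C^\eps(\fN_n)\ \leq\ J^\eps(\fN_n).
\]
\end{corollary}

\begin{proof}
The members of $\fN_n$ lie in the $n$-th symmetric power of the span of $\fN$. Its dimension is $\binom{n+r-1}{n}\leq(n+1)^{r-1}$. The rank of $\fN_n$ is also at most $|\fN|$. Now use Theorem \ref{thm:ach} and Fact \ref{fact:conv}.
\end{proof}

\section{The case of an informed sender}

In this section $\fN=\{\cN^{(i)}\}_{i=1}^s$ is finite. Alice's encoding may depend on $i$, while the shared state and Bob's measurement may not. Let $C^\eps_{\mathrm{IS}}(\fN)$ be the supremum of $\log M$ over such codes with error $\eps$, and put
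\[
J^\eps_{\mathrm{IS}}(\fN):=\min_{i\in[1:s]}\ \sup_{\psi_{AA'}}\ \IH(B:A')_{\cN^{(i)}(\psi)}.
\]

\begin{theorem}\label{thm:inf}
Let $\eps\in[0,1)$ and $0<\eta<1-\eps$. Then $C^\eps_{\mathrm{IS}}(\fN)\leq J^\eps_{\mathrm{IS}}(\fN)$, and
\[
C^{\eps+\eta}_{\mathrm{IS}}(\fN)\ \geq\ J^\eps_{\mathrm{IS}}(\fN)-\log s-\log\frac{1-\eps-\eta}\eta.
\]
\end{theorem}

\begin{proof}
The first inequality is Fact \ref{fact:conv}, applied to each member separately.

For the second, let $\tilde\cN^{(i)}$ be the channel with input $A_1\cdots A_s$ that applies $\cN^{(i)}$ to $A_i$ and discards the other registers. Let $\tilde\fN$ be the family of these channels. An informed sender can run any code for $\tilde\fN$, so $C^{\eps+\eta}_{\mathrm{IS}}(\fN)\geq C^{\eps+\eta}(\tilde\fN)$.

Given pure states $\psi^{(1)},\dots,\psi^{(s)}$, use the input $\bigotimes_i\psi^{(i)}_{A_iA_i'}$ for $\tilde\fN$. For the channel $\tilde\cN^{(i)}$, use on $BA_i'$ the test that Fact \ref{fact:test} gives for $\cN^{(i)}(\psi^{(i)})$. Optimizing each $\psi^{(i)}$ shows that $J^\eps(\tilde\fN)\geq J^\eps_{\mathrm{IS}}(\fN)$. Since $\tilde\fN$ has rank at most $s$, Theorem \ref{thm:ach} completes the proof.
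\end{proof}

The example in Theorem \ref{thm:opt} relies on a phase that Alice does not know. We therefore need a different example to show that the loss persists when she is informed.

\begin{theorem}\label{thm:infopt}
Let $s\geq2$, $\eps\in[0,1)$ and $0<\eta\leq(1-\eps)/64$. There is a compound channel $\fN$ with at most $s$ members such that
\[
C^{\eps+\eta}_{\mathrm{IS}}(\fN)\ \leq\ J^\eps_{\mathrm{IS}}(\fN)-\log\frac{s(1-\eps)}\eta+13.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor s/2\rfloor\geq s/3$. Choose $d$ so large that
\[
M_0:=\frac{2^{13}\,d\,\eta}{s(1-\eps)}\geq2+\frac1\eta.
\]
For $i\in[1:2k]$, the channel $\cN^{(i)}$ measures its input in a fixed basis and obtains $x\in[1:d]$. With probability $\eps$ it outputs an erasure symbol. Otherwise it outputs $y\in[1:d]^{2k}$, where $y_i=x$ and the other entries are independent and uniform.

Take a maximally entangled input and the test that accepts when there is no erasure and $y_i$ agrees with $A'$. This shows that $J^\eps_{\mathrm{IS}}(\fN)\geq\log d$. It remains to prove that every code with error $\eps+\eta$ has $M\leq M_0$.

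We may assume $M>2+1/\eta$. Keep the first $2N$ messages, where $N=\lfloor M/2\rfloor$. Then $2N\geq1/\eta$ and $M\leq3N$. By purifying, we may take the shared state $\ket\theta$ to be pure. The encoding followed by the channel's measurement is a POVM $\{P_{m,i,x}\}_x$ on Alice's share. Given $y$, Bob measures $\{D^y_m\}_m$ on his share. Let $\bE$ denote expectation over a \emph{uniform} $y\in[1:d]^{2k}$, and write $\langle X\rangle:=\bE\bra\theta X\ket\theta$. Conditioned on no erasure, message $m$ is decoded on channel $i$ with probability $d\langle P_{m,i,y_i}\otimes D^y_m\rangle$.

Write $m\sim i$ if either $m\leq N$ and $i\leq k$, or $m>N$ and $i>k$. Let $e$ be the error conditioned on no erasure, averaged over these $2Nk$ pairs. After an erasure, Bob's outcome is independent of $(m,i)$. Hence $\eps(1-\frac1{2N})+(1-\eps)e\leq\eps+\eta$, which gives
\begin{equation}\label{eq:e}
e\leq\frac{2\eta}{1-\eps}\leq\frac1{32}.
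\end{equation}

Put $\nu:=Nk/d$ and
\[
Q_i:=\sum_{m\sim i}P_{m,i,y_i},\qquad G_i:=\sum_{m\sim i}P_{m,i,y_i}\otimes D^y_m,\qquad\tilde Q_i:=12f(Q_i/12).
\]
Then $\bE Q_i=\frac Nd\id$, $\sum_i\langle Q_i\rangle=2\nu$ and $\sum_i\langle G_i\rangle=2\nu(1-e)$. Each $G_i$ is a test with $G_i\preceq Q_i$. By \eqref{eq:dom},
\[
\tfrac{12}{13}G_i\preceq\tilde Q_i\preceq Q_i,\qquad\tilde Q_i\preceq12.
\]
Let $Z_1:=\sum_{i\leq k}\tilde Q_i$ and $Z_2:=\sum_{i>k}\tilde Q_i$. These act on Alice's share. The operators $\tilde Q_i$ are independent, since $\tilde Q_i$ depends only on $y_i$. We bound $\langle Z_1Z_2\rangle$ from below and from above.

\head{Lower bound:} The operators $Y_j:=\nu-\bE Z_j$ satisfy $0\preceq Y_j\preceq\nu$. By \eqref{eq:e},
\[
\langle Y_1+Y_2\rangle\leq2\nu\big(1-\tfrac{12}{13}(1-e)\big)\leq\frac\nu3.
\]
Also $|\langle Y_1Y_2\rangle|\leq\frac12\langle Y_1^2+Y_2^2\rangle\leq\frac\nu2\langle Y_1+Y_2\rangle$. By independence,
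\begin{equation}\label{eq:low}
\mathrm{Re}\,\langle Z_1Z_2\rangle=\mathrm{Re}\,\langle(\nu-Y_1)(\nu-Y_2)\rangle\geq\nu^2-\tfrac32\nu\langle Y_1+Y_2\rangle\geq\frac{\nu^2}2.
\end{equation}

\head{Upper bound:} Let $D:=\sum_{m\leq N}D^y_m$, $p_1:=\langle Z_1\otimes(\id-D)\rangle$ and $p_2:=\langle Z_2\otimes D\rangle$. We have $\id-D\preceq\id-D^y_m$ for $m\leq N$, and $D\preceq\id-D^y_m$ for $m>N$. Therefore
\[
p_1+p_2\leq\sum_i\langle Q_i-G_i\rangle=2\nu e.
\]
Independence and $\tilde Q_i^2\preceq12\tilde Q_i$ give $\bE Z_j^2\preceq\nu^2+12\nu$. Since $\bE Z_j\preceq\nu$, both $\langle Z_2Z_1Z_2\rangle$ and $\langle Z_1Z_2Z_1\rangle$ are at most $\nu^2(\nu+12)$. The Cauchy--Schwarz inequality gives
\[
|\langle Z_1Z_2\otimes(\id-D)\rangle|^2\leq p_1\langle Z_2Z_1Z_2\rangle,\qquad|\langle Z_1Z_2\otimes D\rangle|^2\leq p_2\langle Z_1Z_2Z_1\rangle.
\]
Adding the square roots,
\begin{equation}\label{eq:up}
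|\langle Z_1Z_2\rangle|\leq(\sqrt{p_1}+\sqrt{p_2})\,\nu\sqrt{\nu+12}\leq2\nu\sqrt{\nu e(\nu+12)}.
\end{equation}

Equations \eqref{eq:low} and \eqref{eq:up} imply $\nu\leq16e(\nu+12)$. By \eqref{eq:e}, it follows that $\nu\leq384e\leq768\eta/(1-\eps)$. Finally,
\[
M\leq3N=\frac{3d\nu}k\leq\frac{6912\,d\,\eta}{s(1-\eps)}\leq M_0.\qedhere
\]
\end{proof}

\subsection*{Conclusion}

For $s\geq2$ channels, we have determined to within three bits the worst case gap between the hypothesis testing converse at error $\eps$ and the best entanglement assisted code at error $\eps+\eta$. The gap is $\log s+\log\frac{1-\eps-\eta}{\eta}$ up to that constant. The same holds for an informed sender, to within $13$ bits, when $\eta\leq(1-\eps)/64$. Both achievability results come from one operator inequality for the averaged decoder.

Our optimality statements concern the worst family; a particular family may have a smaller gap. We have not determined the exact additive constants. Our proof also gives no bound on the amount of entanglement, because it passes to a limit in the dimension. We do not know whether Lemma \ref{lem:match} holds for position-based codes.

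\end{document}
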